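\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title{A Short Proof of the Private Approximation Theorem\\ for the John Ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Mahpud, Sheffet and Omer that the John ellipsoid of a symmetric polytope can be approximated under differential privacy if a $\kappa$-fraction of the constraints may be violated. The algorithm, the sample size and all the constants are unchanged.

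In each round the algorithm rescales a vector of multiplicative weights and caps its entries. We first show, by one application of the AM--GM inequality, that without noise the rescaling factor never falls below $1$. Cauchy--Schwarz then shows that only the constraints that end at the cap can be violated, and there are at most $\kappa n$ of these. Noise changes this argument by a single factor, so the private algorithm needs no second convergence analysis.
\end{abstract}

\section{Introduction}

The John ellipsoid (JE) of a convex body is the ellipsoid of largest volume inside it. For a centrally symmetric body in $\R^d$, enlarging this ellipsoid by $\sqrt d$ covers the body \citep{john}, which makes it a standard tool for rounding and for experimental design \citep{todd}. Given nonzero constraint vectors $P=\{x_1,\dots,x_n\}$ spanning $\R^d$ and a set $S\subseteq[n]$, write
\[
K_S:=\{y\in\R^d: |x_i^\top y|\le1\ \ \forall i\in S\},\qquad K:=K_{[n]},
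\]
and let $E^*$ be the JE of $K$. One constraint can change $E^*$ drastically, so a differentially private algorithm must be allowed to violate some constraints. \citet{mso} gave such an algorithm by capping the weights in the iteration of \citet{ccly} and adding Gaussian noise.

\paragraph{Our contribution.}
We give a simpler proof of their main theorem and of its non-private precursor. The proof has two steps.

\medskip
\emph{The first step} is deterministic. The algorithm turns weights $w_i$ into a measure $\mu_i=\min\{d/(\kappa n),\,cw_i\}$, choosing the scalar $c$ so that the total mass is $d$. In Section~\ref{sec:nonprivate} we show that $c\ge1$. A constraint that is uncapped at the end has therefore seen its weight grow by a factor less than $1/\kappa$, and this forces it to be nearly satisfied. We obtain the following.

\begin{theorem}[{\citealp[Theorems 1.1 and 3.1]{mso}}]\label{thm:nonprivate}
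Let $\gamma,\kappa\in(0,1)$. Algorithm~\ref{alg:nonprivate} runs for $\lceil\log(1/\kappa)/\gamma\rceil$ rounds and returns $M\succ0$. For some $S\subseteq[n]$ with $|S|\ge(1-\kappa)n$, the ellipsoid $E=\{y:y^\top M^{-1}y\le1\}$ satisfies
\[
e^{-\gamma/2}E\subseteq K_S,\qquad K\subseteq\sqrt d\,E,\qquad
\vol(e^{-\gamma/2}E)\ge e^{-d\gamma/2}\vol(E^*).
\]
\end{theorem}

\emph{The second step}, in Section~\ref{sec:private}, applies the same lemmas to noisy matrices. The noise is small in relative terms under the following assumption of \citet{mso}.

\begin{definition}\label{def:good}
For $\tau>0$, the input $P$ is \emph{$(\kappa,\tau)$-good} if, for each unit vector $v$, fewer than $\kappa n/2$ indices $i$ have $(x_i^\top v)^2<2\tau/d$.
\end{definition}

\begin{theorem}[{\citealp[Theorems 1.3 and 4.1]{mso}}]\label{thm:private}
Let $\gamma,\kappa,\beta\in(0,1)$ and $\rho,\tau,R>0$, and put $T=\lceil2\log(1/\kappa)/\gamma\rceil$ and $\eta=\gamma/8$. On inputs with $\|x_i\|_2\le R$ for all $i$, Algorithm~\ref{alg:private} is $\rho$-zCDP. Suppose also that $P$ is $(\kappa,\tau)$-good and
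\begin{equation}\label{eq:n}
n\ge\frac{32dR^2\bigl(\sqrt d+\sqrt{2\log((T+1)/\beta)}\bigr)}{\kappa\gamma\tau\sqrt{2\rho/(T+1)}}.
\end{equation}
Then, with probability at least $1-\beta$, after $T$ rounds the algorithm returns $M\succ0$ such that $E=\{y:y^\top M^{-1}y\le1\}$ and $\widehat E=\sqrt{1-\eta}\,e^{-\gamma/2}E$ satisfy:
\begin{itemize}
\item[(i)] $\widehat E\subseteq K_S$ for some $S\subseteq[n]$ with $|S|\ge(1-\kappa)n$;
\item[(ii)] $K\subseteq\sqrt{d(1+\eta)}\,E$;
\item[(iii)] $\vol(\widehat E)\ge e^{-d\gamma/2}\bigl(\frac{1-\eta}{1+\eta}\bigr)^{d/2}\vol(E^*)\ge e^{-9d\gamma/14}\vol(E^*)$.
\end{itemize}
\end{theorem}

\paragraph{Related Work.}
The only earlier proof of these theorems that we know is that of \citet{mso}. It defines a potential as a maximum over dense measures and uses Bregman's Pythagorean inequality to bound the regret against every dense measure. It then invokes the log-convexity of leverage scores, and chooses a particular dense measure to count the violated constraints. The potential argument is run a second time for perturbed scores, and the volume bound comes from Lagrangian duality. Here Lemmas~\ref{lem:scale} and~\ref{lem:inner} replace the whole convergence analysis, with and without noise, and they name the set $S$ explicitly. We use no regret bound, Bregman inequality, log-convexity lemma or dual program. The two proofs do share a quantity: the product that telescopes in Lemma~\ref{lem:scale} is, after taking logarithms and rescaling, their potential in closed form. We never need its description as a maximum.

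The uncapped iteration is the multiplicative algorithm for $D$-optimal design \citep{stt}. Averaging its iterates and telescoping each weight is the idea of \citet{ccly}. Lemma~\ref{lem:inner} follows them, but replaces their Hessian computation by the familiar Cauchy--Schwarz argument behind the concavity of $A\mapsto1/(x^\top A^{-1}x)$. Our volume estimate is the usual trace--determinant proof of weak duality (see \citealp{todd}).

Capped rescaling as a KL projection appears in \citet{hw} and \citet{bhk}. Charging logarithmically for weight above a cap is known from potential-based analyses of boosting, such as \citet{kk}. The stability of the capped measure under a change of one record is used by \citet{hrru} and \citet{bcs}, and we include its short proof.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Dense measures and capping.}
Set $u:=d/(\kappa n)$ and $\Gamma_\kappa:=\{\mu\in[0,u]^n:\sum_i\mu_i=d\}$. For $w\in\R^n_{>0}$, the sum $\sum_i\min\{u,cw_i\}$ is continuous in $c\ge0$, and it increases strictly from $0$ until it reaches $nu>d$. It thus equals $d$ at a unique value $c=c(w)>0$. Define $\Pi(w)\in\Gamma_\kappa$ by
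\[
\Pi(w)_i:=\min\{u,\,c(w)\,w_i\}.
\]
\citet{mso} introduce this map as the KL projection onto $\Gamma_\kappa$. Appendix~\ref{app:kl} checks that the two descriptions agree. As in their paper, constraint vectors are nonzero, so that all weights stay positive.

\paragraph{Ellipsoids and volume.}
Write $\Sigma(\mu):=\sum_i\mu_ix_ix_i^\top$, and $E_A:=\{y:y^\top Ay\le1\}$ for $A\succ0$. Since $K$ is symmetric, $E^*=\{B^{1/2}z:\|z\|_2\le1\}$ for some $B\succ0$, and $E^*\subseteq K$ says that $x_i^\top Bx_i\le1$ for all $i$. Hence for all $\mu\in\Gamma_\kappa$ and $y\in K$,
\begin{equation}\label{eq:mass}
y^\top\Sigma(\mu)y=\sum_i\mu_i(x_i^\top y)^2\le d,
\qquad
\tr(\Sigma(\mu)B)=\sum_i\mu_i\,x_i^\top Bx_i\le d.
\end{equation}
For any $A\succ0$, AM--GM for the eigenvalues of $B^{1/2}AB^{1/2}$ gives
\begin{equation}\label{eq:vol}
\frac{\vol(E^*)}{\vol(E_A)}=\det(AB)^{1/2}\le\Bigl(\frac{\tr(AB)}d\Bigr)^{d/2}.
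\end{equation}

\paragraph{Differential privacy and Gaussian noise.}
Two inputs are neighbors if one is obtained from the other by replacing a single constraint. A mechanism is $\rho$-zCDP if, for all $\alpha>1$, its output distributions on any two neighbors have order-$\alpha$ R\'enyi divergence at most $\alpha\rho$.

A \emph{symmetric Gaussian matrix of scale $\sigma$} is $N=\sigma(G+G^\top)/2$, where $G$ is $d\times d$ with independent standard normal entries. Equivalently, $\tr(NH)\sim\mathcal N(0,\sigma^2\|H\|_F^2)$ for every symmetric $H$. We quote two standard facts.

\begin{fact}[\citealp{bs}]\label{fact:dp}
Adding $N$ to a symmetric-matrix query whose values on neighbors differ by at most $\Delta$ in Frobenius norm is $\Delta^2/(2\sigma^2)$-zCDP. The zCDP parameters add under adaptive composition and are preserved by post-processing.
\end{fact}

\begin{fact}[{\citealp[Theorem II.11]{ds}}]\label{fact:goe}
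For all $s>0$, $\Pr[\lambda_{\max}(N)>\sigma(\sqrt{2d}+s)]\le e^{-s^2/2}$.
\end{fact}

\section{The Non-Private Bi-Criteria Algorithm}\label{sec:nonprivate}

This section proves Theorem~\ref{thm:nonprivate} through two lemmas that also cover the private algorithm.

\paragraph{The algorithm.}
Algorithm~\ref{alg:nonprivate} is that of \citet{mso}. The matrices it inverts are named $A_t$ and $A$, because they are the only place where noise will enter.

\begin{algorithm}[htb]
\caption{Capped iteration, without noise}\label{alg:nonprivate}
\begin{algorithmic}[1]
\State $T\gets\lceil\log(1/\kappa)/\gamma\rceil$; \ $w_i^0\gets d/n$ for all $i$
\For{$t=0,\dots,T-1$}
\State $\mu^t\gets\Pi(w^t)$; \ $A_t\gets\Sigma(\mu^t)$
\State $w_i^{t+1}\gets w_i^t\cdot x_i^\top A_t^{-1}x_i$ for all $i$
\EndFor
\State $\overline\mu\gets\frac1T\sum_{t<T}\mu^t$; \ $A\gets\Sigma(\overline\mu)$
\State \Return $M=A^{-1}$
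\end{algorithmic}
\end{algorithm}

\paragraph{Analysis.}
Consider the loop run for any number $T\ge1$ of rounds with \emph{any} matrices $A_t\succ0$ such that, for some $a\ge1$,
\begin{equation}\label{eq:a}
\Sigma(\mu^t)\preceq aA_t\qquad(0\le t<T).
\end{equation}
Put $c_t:=c(w^t)$ for $0\le t\le T$, and $\mu^T:=\Pi(w^T)$. Since $w_i^0=\kappa u<u$ and $\sum_iw_i^0=d$, we have $c_0=1$ and $\mu^0=w^0$.

\begin{lemma}[The rescaling factor]\label{lem:scale}
Under \eqref{eq:a}, $c_T\ge a^{-T}$.
\end{lemma}

\begin{proof}
Let $r_i^t:=c_tw_i^t/\mu_i^t$ be the factor removed by the cap. Then $r_i^t\ge1$, and $r_i^t=1$ whenever $\mu_i^t<u$. The update rule reads
\[
\mu_i^{t+1}\,\frac{r_i^{t+1}}{r_i^t}=\frac{c_{t+1}}{c_t}\,\mu_i^t\,x_i^\top A_t^{-1}x_i .
\]
By \eqref{eq:a}, $\sum_i\mu_i^t\,x_i^\top A_t^{-1}x_i=\tr(A_t^{-1}\Sigma(\mu^t))\le ad$. Summing over $i$ and applying AM--GM with weights $\mu_i^{t+1}/d$, we get
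\[
a\,\frac{c_{t+1}}{c_t}
\ \ge\ \sum_i\frac{\mu_i^{t+1}}d\cdot\frac{r_i^{t+1}}{r_i^t}
\ \ge\ \prod_i\Bigl(\frac{r_i^{t+1}}{r_i^t}\Bigr)^{\mu_i^{t+1}/d}
\ \ge\ \prod_i\Bigl(\frac{r_i^{t+1}}{r_i^t}\Bigr)^{u/d}.
\]
The last step raises an exponent only when $\mu_i^{t+1}<u$, and then the base is $1/r_i^t\le1$. Multiplying over $t<T$ and using $c_0=r_i^0=1$ gives $a^Tc_T\ge\prod_i(r_i^T)^{u/d}\ge1$.
\end{proof}

\begin{lemma}[Uncapped constraints]\label{lem:inner}
The set $S:=\{i:\mu_i^T<u\}$ has at least $(1-\kappa)n$ elements. Under \eqref{eq:a}, every $i\in S$ and $y\in\R^d$ satisfy
\[
(x_i^\top y)^2\le a\,\kappa^{-1/T}\cdot\frac1T\sum_{t<T}y^\top A_ty .
\]
\end{lemma}

\begin{proof}
Since $\mu^T$ has mass $d$, at most $d/u=\kappa n$ of its entries equal $u$. For $i\in S$, Lemma~\ref{lem:scale} gives $w_i^T=\mu_i^T/c_T<a^Tu$, that is, $w_i^T/w_i^0<a^T/\kappa$. In each round, Cauchy--Schwarz gives
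\[
(x_i^\top y)^2\le(x_i^\top A_t^{-1}x_i)\,(y^\top A_ty)=\frac{w_i^{t+1}}{w_i^t}\;y^\top A_ty .
\]
Take the geometric mean over $t<T$. The ratios telescope to $(w_i^T/w_i^0)^{1/T}<a\kappa^{-1/T}$, and the geometric mean of the numbers $y^\top A_ty$ is at most their average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonprivate}]
The weights are positive and $P$ spans $\R^d$, so $A_t\succ0$ and $A=\frac1T\sum_{t<T}A_t\succ0$. Condition \eqref{eq:a} holds with $a=1$, and $\kappa^{-1/T}\le e^\gamma$. Lemma~\ref{lem:inner} gives $(x_i^\top y)^2\le e^\gamma\,y^\top Ay$ for $i\in S$, so $e^{-\gamma/2}E\subseteq K_S$. As $\overline\mu\in\Gamma_\kappa$, \eqref{eq:mass} gives $K\subseteq\sqrt d\,E$ and $\tr(AB)\le d$. By \eqref{eq:vol}, $\vol(E)\ge\vol(E^*)$, which is the volume claim before scaling.
\end{proof}

\section{The Differentially Private Algorithm}\label{sec:private}

We now prove Theorem~\ref{thm:private}.

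\paragraph{The algorithm.}
Algorithm~\ref{alg:private} is the private algorithm of \citet{mso}, with its covariance oracle written inline and all the noise drawn in advance.

\begin{algorithm}[htb]
\caption{Capped iteration, with noise}\label{alg:private}
\begin{algorithmic}[1]
\State $T\gets\lceil2\log(1/\kappa)/\gamma\rceil$; \ $\sigma\gets4uR^2/\sqrt{2\rho/(T+1)}$; \ $w_i^0\gets d/n$ for all $i$
\State Draw independent symmetric Gaussian matrices $N_0,\dots,N_T$ of scale $\sigma$
\For{$t=0,\dots,T-1$}
\State $\mu^t\gets\Pi(w^t)$; \ $A_t\gets\Sigma(\mu^t)+N_t$
\State \textbf{if} $\lambda_{\min}(A_t)<\tau/2$ \textbf{then return} $\perp$
\State $w_i^{t+1}\gets w_i^t\cdot x_i^\top A_t^{-1}x_i$ for all $i$
\EndFor
\State $\overline\mu\gets\frac1T\sum_{t<T}\mu^t$; \ $A\gets\Sigma(\overline\mu)+N_T$
\State \textbf{if} $\lambda_{\min}(A)<\tau/2$ \textbf{then return} $\perp$
\State \Return $M=A^{-1}$
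\end{algorithmic}
\end{algorithm}

\paragraph{Privacy.}
The output is a function of the noisy matrices $A_0,\dots,A_{T-1},A$, listed up to the first failed test, so it suffices to release these privately. Fix $A_0,\dots,A_{t-1}$ and two neighbors that differ at index $j$. The weight $w_i^t=\frac dn\prod_{s<t}x_i^\top A_s^{-1}x_i$ depends only on $x_i$, so the two weight vectors agree outside $j$. Let $\mu,\mu'$ be their images under $\Pi$. Since $\min\{u,cw_i^t\}$ is monotone in $c$, the differences $\mu_i-\mu_i'$ for $i\ne j$ are all nonnegative or all nonpositive. Both measures have mass $d$, so $\sum_{i\ne j}|\mu_i-\mu_i'|=|\mu_j-\mu_j'|$. The two values of $\Sigma(\mu^t)$ therefore differ in Frobenius norm by at most
\[
R^2\bigl(|\mu_j-\mu_j'|+\mu_j+\mu_j'\bigr)=2R^2\max\{\mu_j,\mu_j'\}\le2uR^2 .
\]
Given $A_0,\dots,A_{T-1}$, the last query $\Sigma(\overline\mu)$ is the average of the earlier ones and obeys the same bound. By Fact~\ref{fact:dp}, each of the $T+1$ releases is $\rho/(T+1)$-zCDP, and the algorithm is $\rho$-zCDP.

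\paragraph{Utility analysis.}
Assume that $P$ is $(\kappa,\tau)$-good and that \eqref{eq:n} holds. Let $\mu\in\Gamma_\kappa$ and $y\ne0$. The indices with $(x_i^\top y)^2<2\tau\|y\|_2^2/d$ carry $\mu$-mass less than $u\kappa n/2=d/2$, so the other indices carry more than $d/2$. Summing over these other indices gives the first bound below, and using any one of them gives the second:
\begin{equation}\label{eq:good}
\Sigma(\mu)\succeq\tau I\quad(\mu\in\Gamma_\kappa),\qquad\qquad
\|y\|_2^2\le\frac d{2\tau}\quad(y\in K).
\end{equation}
Set $\varepsilon:=3\eta/2$, and note that $\varepsilon<1/5$.

\begin{lemma}[The noise]\label{lem:noise}
With probability at least $1-\beta$, both $\max_{t\le T}\|N_t\|_2\le\varepsilon\tau$ and $\tr(N_TB)\le\eta\tau\tr B$.
\end{lemma}

\begin{proof}
Let $L:=\log((T+1)/\beta)>\log2$. Condition \eqref{eq:n} says exactly that $\sigma(\sqrt d+\sqrt{2L})\le\eta\tau$. Apply Fact~\ref{fact:goe} to each $\pm N_t$ with $s=\frac32\sqrt{2L}$. The first bound then fails with probability at most
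\[
2(T+1)e^{-9L/4}=2\beta e^{-5L/4}\le2^{-1/4}\beta<7\beta/8 .
\]
The matrix $B$ depends only on $P$, so $\tr(N_TB)$ is a centered Gaussian with standard deviation $\sigma\|B\|_F\le\sigma\tr B$. The second bound thus fails with probability at most $e^{-(1+\sqrt{2L})^2/2}\le e^{-3/2-L}<\beta/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:private}]
Privacy was shown above. Work on the event of Lemma~\ref{lem:noise}. By \eqref{eq:good}, for all $\mu\in\Gamma_\kappa$ and $t\le T$,
\[
(1-\varepsilon)\Sigma(\mu)\preceq\Sigma(\mu)+N_t\preceq(1+\varepsilon)\Sigma(\mu).
\]
In particular no test fails, since $(1-\varepsilon)\tau>\tau/2$. Also, \eqref{eq:a} holds with $a=1/(1-\varepsilon)$, and
\[
\frac1T\sum_{t<T}A_t\preceq(1+\varepsilon)\Sigma(\overline\mu)\preceq\frac{1+\varepsilon}{1-\varepsilon}\,A .
\]

(i) Let $y\in\widehat E$, so that $y^\top Ay\le(1-\eta)e^{-\gamma}$. Since $\kappa^{-1/T}\le e^{\gamma/2}$, Lemma~\ref{lem:inner} gives, for $i\in S$,
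\[
(x_i^\top y)^2\le e^{-\gamma/2}\,(1+\varepsilon)\cdot\frac1{1-\varepsilon}\cdot\frac{1-\eta}{1-\varepsilon}
\le\exp\Bigl(-4\eta+\varepsilon+\frac{2\varepsilon-\eta}{1-\varepsilon}\Bigr)\le1 .
\]
We used $z\le e^{z-1}$ on each of the last three factors, and then $\varepsilon=\frac32\eta$ and $\frac{2\varepsilon-\eta}{1-\varepsilon}\le\frac52\eta$.

(ii) For $y\in K$, \eqref{eq:mass} and \eqref{eq:good} give $y^\top Ay\le d+\varepsilon\tau\cdot\frac d{2\tau}\le(1+\eta)d$.

(iii) By Lemma~\ref{lem:noise}, \eqref{eq:good} and \eqref{eq:mass}, in this order,
\[
\tr(AB)\le\tr(\Sigma(\overline\mu)B)+\eta\tau\tr B\le(1+\eta)\tr(\Sigma(\overline\mu)B)\le(1+\eta)d .
\]
So $\vol(E)\ge(1+\eta)^{-d/2}\vol(E^*)$ by \eqref{eq:vol}, and scaling gives the first inequality in (iii). The second holds because $\frac{1+\eta}{1-\eta}\le e^{2\eta/(1-\eta)}\le e^{2\gamma/7}$.
\end{proof}

\begin{remark}
The concentration lemma of \citet[Lemma D.3]{mso} is stated for half the noise scale that their oracle uses, and it has $\sqrt d$ where Fact~\ref{fact:goe} has $\sqrt{2d}$. We analyzed the oracle as written. The margin $\varepsilon=3\eta/2$ and the separate bound on $\tr(N_TB)$ serve only to obtain the stated constants at that noise level. The proof applies unchanged to the halved scale, since our sensitivity bound is $2uR^2$.
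\end{remark}

\section{Conclusion}

The bi-criteria guarantee for the capped John iteration reduces to a lower bound on one scalar, the final rescaling factor. That bound asks only that each round use a matrix with $\Sigma(\mu^t)\preceq aA_t$. Lemmas~\ref{lem:scale} and~\ref{lem:inner} therefore apply to any spectral approximation of the weighted covariance, including other private estimators. Goodness enters only in controlling the effect of the Gaussian noise.

\appendix

\section{Capping Is the KL Projection onto $\Gamma_\kappa$}\label{app:kl}

This known fact serves only to identify the algorithms above with those of \citet{mso}. Let $\KL(\nu\Vert w):=\sum_i\bigl(\nu_i\log(\nu_i/w_i)-\nu_i+w_i\bigr)$, and put $\mu=\Pi(w)$ and $r_i=c(w)w_i/\mu_i\ge1$. Every $\nu\in\Gamma_\kappa$ has the same mass as $\mu$, so
\[
\KL(\nu\Vert w)-\KL(\mu\Vert w)=\KL(\nu\Vert\mu)+\sum_i(\mu_i-\nu_i)\log r_i .
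\]
Each term of the sum is nonnegative, because $r_i>1$ implies $\mu_i=u\ge\nu_i$. Since $\KL(\nu\Vert\mu)>0$ for $\nu\ne\mu$, the measure $\mu$ is the unique minimizer of $\KL(\cdot\Vert w)$ on $\Gamma_\kappa$.

\end{document}
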